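# FOURTH-ORDER PIECEWISE FEW-SPIKES NEURONS: THE OPTIMAL ACCURACY–LATENCY TRADE-OFF OF THE TWO-PHASE DYNAMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Piecewise Few-Spikes (PWFS) neuron locates its input among $M$ subintervals and then runs a rescaled few-spikes dynamic for $K$ steps. Its known error guarantee is $\mathcal O(M^{-2}+2^{-K})$, which is $\mathcal O(T^{-2})$ in the latency $T=M+K$. We ask what the same dynamic achieves when its constants are chosen optimally. For every non-affine $\mathcal C^4$ activation, the best error is $\Theta((MK)^{-2})$ when $3\log_2M\le K\le M$, and $\Theta(T^{-4})$ at latency $T$. The construction uses $\mathcal O(\log T)$ spikes and a second phase that does not depend on the activation. Giving every subinterval its own few-spikes neuron cannot improve the rate. Nor can any fixed number of further interval searches, unless the target is an exponential, a logarithm or a power wherever $f'f''\ne0$. For those functions, away from their singular points, $L$ searches give exactly the rate $T^{-2L-2}$.

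## 1 INTRODUCTION

Converting an artificial neural network (ANN) into a spiking neural network (SNN) requires reproducing its activation functions with short binary spike trains. The few-spikes (FS) neuron of Stöckl & Maass (2021) does this through a *schedule* of time-dependent thresholds, resets and spike weights. A dyadic schedule approximates linear functions exponentially well, but curved activations such as GELU and SiLU are harder.

Anonymous (2027) introduced PWFS neurons for such activations. Phase 1 finds the subinterval containing the input. This selects one gain for the thresholds and resets, one gain for the spike weights, and a bias. Phase 2 runs the dyadic schedule with these gains. The neuron thus evaluates a linear spline, and its error is of second order.

This choice leaves Phase 2 with nothing useful to do after about $2\log_2M$ steps. A different schedule could use further steps to reproduce curvature. The difficulty is that all subintervals share one schedule, although the target has a different shape on each. *How accurate can the two-phase dynamic be, and how much is lost by sharing the schedule?*

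**Contributions.**

- We construct a single schedule with which the PWFS dynamic approximates every $\mathcal C^4$ function with error $\mathcal O(T^{-4})$. The latency for error $\varepsilon$ drops from order $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$. Only the stored constants change.
- We prove a matching lower bound for every non-affine target, even when each subinterval has its own schedule. Sharing therefore costs only a constant factor.
- We determine when repeating Phase 1 helps. This depends on whether $f'f'''/(f'')^2$ is constant.

| Neuron | Parameters | Best error |
|---|---|---|
| FS | $\mathcal O(T)$ | $\Theta(T^{-2})$ |
| PWFS, dyadic schedule | $\mathcal O(T)$ | $\Theta(T^{-2})$ |
| **PWFS, optimal constants** | $\mathcal O(T)$ | $\Theta(T^{-4})$ |
| One schedule per subinterval | $\mathcal O(T^2)$ | $\Theta(T^{-4})$ |
| Any fixed number $L\ge1$ of searches | $\mathcal O(T)$ | $\Theta(T^{-4})$ |

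Table 1: Uniform error at latency $T$ for Sigmoid, SiLU or GELU on a fixed interval. The upper bound in the second row is due to Anonymous (2027). The other bounds are proved here.

## 2 RELATED WORKS

**Few-spikes conversion.** Wang et al. (2026) give error bounds for FS neurons and sums of such neurons, with approximation terms of first order in $T$. Chen et al. (2026) assign a separately trained FS neuron to each input range, and Wang et al. (2025) select parameters according to the input. Yuan et al. (2026) prove second-order bounds for a piecewise-linear exponential unit. CSND (2026) combines input partitions with a decoder for spike co-occurrences, which lies outside the linear readouts studied here. The closest result is Theorem 4.2 of Anonymous (2027). We know of no earlier guarantee beyond second order for an FS or PWFS neuron on general smooth activations.

**Techniques from other areas.** Sharing a slope among several segments is the idea behind bipartite and multipartite tables (Das Sarma & Matula, 1995; de Dinechin & Tisserand, 2005). We build schedules by copying pieces of what is already built, as in Ziv & Lempel (1977), and sum errors across scales, as in chaining (Dudley, 1967). Our knots follow the equidistribution principle of de Boor (1973). The FS lower bound combines the equal-increment observation of Anonymous (2027, Appendix C.2) with a counting argument from grammar compression (Charikar et al., 2005). Repeated range reduction for exponentials and logarithms is classical (Muller, 1997).

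## 3 THEORETICAL ANALYSIS OF EXISTING NEURONS

Throughout, $C$ denotes an absolute constant that may change from line to line. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the target.

### 3.1 FEW-SPIKES NEURONS

**Definition 3.1** (FS neuron; Stöckl & Maass, 2021). *An **FS neuron** with $K$ steps and real parameters $\theta(t),h(t),d(t)$ is the function $\varphi:\mathbb R\to\mathbb R$ given by $v(1)=x$ and*
$$s(t)=\mathbf 1[v(t)\ge\theta(t)],\qquad v(t+1)=v(t)-h(t)s(t),\qquad \varphi(x)=d(0)+\sum_{t=1}^Kd(t)s(t).$$

**Proposition 3.2** (Rate of FS neurons). *Let $I$ be a compact interval and $f\in\mathcal C^2(I)$.*

*(a) If $|f''|\ge c_f$ on $I$, every FS neuron with $K$ steps satisfies*
$$\sup_{\operatorname{int}I}|f-\varphi|\ge \frac{c_f|I|^2}{324K^2}.$$

*(b) Some FS neuron with $K$ steps satisfies*
$$\sup_I|f-\varphi|\le C\big(|I|^2\|f''\|_\infty K^{-2}+|I|\,\|f'\|_\infty2^{-K/2}\big).$$

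Part (a) is proved in Appendix C.1 and part (b) in Appendix A.2. Part (b) shows that the saturation discussed by Anonymous (2027, Proposition C.3) does not extend to arbitrary schedules: a plain FS neuron already reaches second order.

### 3.2 ONE SCHEDULE PER SUBINTERVAL

Call $g:[a,b]\to\mathbb R$ an **$(M,K)$ look-up neuron** if $[a,b]$ splits into $M$ intervals, on each of which $g$ agrees with some FS neuron with $K$ steps. This is the form used by Chen et al. (2026), and it has $\Theta(MK)$ parameters. With a sequential interval search its latency is $M+K$.

**Corollary 3.3** (Limit of look-up neurons). *If $f\in\mathcal C^2[a,b]$ and $|f''|\ge c_f$ on an interval $U$, every $(M,K)$ look-up neuron satisfies*
$$\|f-g\|_\infty\ge\frac{c_f|U|^2}{324(MK)^2}.$$

Indeed, one of the $M$ intervals meets $U$ in length at least $|U|/M$, and Proposition 3.2(a) applies there. The next section attains this rate with $\mathcal O(M+K)$ parameters.

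## 4 PWFS NEURONS WITH OPTIMAL CONSTANTS

We keep the operations of Algorithm 1 in Anonymous (2027) and treat its constants as parameters.

**Phase 1: Interval search ($M$ steps).** Given knots $a=x_1<\dots<x_{M+1}=b$, the neuron tries the thresholds $x_M,\dots,x_1$ in turn and fires once. The spike at threshold $x_m$ subtracts $r_m$ from the potential and selects $E_m>0$ and $A_m,B_m\in\mathbb R$.

**Phase 2: Shared schedule ($K$ steps).** The FS dynamic continues with thresholds $E_m\theta(t)$, resets $E_mh(t)$, weights $A_md(t)$ and bias $B_m$.

**Definition 4.1** (Free PWFS neuron). *A **free PWFS neuron** with hyperparameters $(M,K)$ is a function*
$$g(x)=B_m+A_m\,\varphi\Big(\frac{x-r_m}{E_m}\Big),\qquad x\in[x_m,x_{m+1}),\tag{1}$$
*where $\varphi$ is an FS neuron with $K$ steps and the last interval includes $b$.*

The original model takes $r_m=x_m$, $E_m=x_{m+1}-x_m$, the dyadic schedule $\theta(t)=h(t)=d(t)=2^{-t}$, and interpolating values $A_m,B_m$. Every free PWFS neuron is a look-up neuron.

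We normalize the domain to $[0,1]$ and write $|f|_4=\max_{1\le j\le4}\|f^{(j)}\|_\infty$.

**Theorem 4.2** (A universal fourth-order schedule). *For all $1\le K\le M$ there is an FS neuron $\varphi_{M,K}$ with $K$ steps and the following property. For every $f\in\mathcal C^4[0,1]$, some free PWFS neuron $g$ with $M$ subintervals and $\varphi=\varphi_{M,K}$ satisfies*
$$\|f-g\|_\infty\le C\,|f|_4\Big(\frac1{(MK)^2}+\frac{2^{-K/2}}{M}\Big)\tag{2}$$
*and emits at most $C\log(2M)$ spikes on each input in $[0,1]$.*

The proof is in Appendices A and B. If $K\ge3\log_2M$, then $M2^{-K/2}\le2^{-K/6}\le CK^{-2}$, so the first term absorbs the second. Together with Corollary 3.3, this gives the exact rate.

**Corollary 4.3** (Optimal trade-off). *Let $f\in\mathcal C^4[0,1]$ be non-affine. The least error of free PWFS neurons is $\Theta((MK)^{-2})$ for $3\log_2M\le K\le M$. Over all $M+K=T$, it is $\Theta(T^{-4})$. Both statements also hold for look-up neurons.*

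The optimal rate requires both phases to take a constant fraction of the latency. The spike count remains $\mathcal O(\log T)$, the same order as for the dyadic neuron with $K\approx2\log_2T$. For $f\in\mathcal C^r$ with $r\in\{1,2,3\}$, the same schedule gives $\mathcal O(T^{-r})$: mollifying an extension of $f$ at scale $1/T$ changes it by $\mathcal O(T^{-r})$ and gives $|\cdot|_4=\mathcal O(T^{4-r})$.

**Idea of the construction.** The graph of $\varphi$ serves as a library of cubic arcs, and the reset $r_m$ selects one of them. Take $M=K=n$. On a typical subinterval, $f$ is within $n^{-4}$ of a cubic. The bias and the two gains normalize three of its coefficients, and about $n$ values of the fourth must be distinguished.

By Proposition 3.2(a), a single arc already needs order $n$ steps, so storing the arcs separately would take order $n^2$. The key step, Lemma A.3, stores *all of them* in $\mathcal O(n)$ steps. Each arc is assembled from pieces of a similar arc, shifted horizontally so that the slopes agree. The normalization degenerates at zeros of $f'$ and $f''$, and we compensate by placing more knots there.

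Both the schedule and the way it is addressed must change.

**Proposition 4.4** (Both changes are needed). *Let $f\in\mathcal C^2[0,1]$ be non-affine. There is $c>0$, depending only on $f$, such that the following hold for every free PWFS neuron $g$.*

*(a) If the schedule is dyadic, then $\|f-g\|_\infty\ge cM^{-2}$.*

*(b) If $r_m=x_m$ and $E_m=x_{m+1}-x_m$ for all $m$, and $f'f''$ takes both signs, then $\|f-g\|_\infty\ge cT^{-2}$.*

The proof is in Appendix C.2. The sign condition holds for Sigmoid, SiLU and GELU rescaled from $[-10,10]$.

## 5 REPEATING THE INTERVAL SEARCH

One search raises the order from two to four, so one might expect two searches to give order six.

**Definition 5.1** ($L$-search neuron). *Let $\varphi_L$ be an FS neuron with $K$ steps. For $l=L,\dots,1$, divide $\mathbb R$ by $M_l\ge1$ knots and set*
$$\varphi_{l-1}(v)=B+A\,\varphi_l\big((v-r)/E\big),$$
*with separate constants $r,A,B$ and $E>0$ on each resulting interval. Then $g=\varphi_0$ is an **$L$-search neuron** of latency $T=M_1+\dots+M_L+K$.*

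Where $f'f''\ne0$, put
$$R_f=\frac{f'f'''}{(f'')^2}.$$
This classical invariant is unchanged by affine changes of input and output. Since $(f'/f'')'=1-R_f$, it is constant on an interval exactly when $f$ has one of the forms
$$B+Ae^{px},\qquad B+A\log|x-x_0|,\qquad B+A|x-x_0|^p.\tag{3}$$

**Theorem 5.2** (Dichotomy for repeated searches). *Fix $L\ge1$ and $f\in\mathcal C^4[a,b]$. The least error of $L$-search neurons of latency $T$ has the following order, with constants depending on $f$ and $L$.*

*(a) It is $\Theta(T^{-4})$ if $f'f''\ne0$ and $R_f'\ne0$ at some point.*

*(b) It is $\Theta(T^{-2L-2})$ if $f'f''\ne0$ throughout $[a,b]$ and $R_f$ is constant.*

The proof is in Appendix C.3. Case (a) includes, on every interval, each non-affine function that is real-analytic and Lipschitz on $\mathbb R$. Otherwise a formula from (3) would hold on a subinterval, and analytic continuation would make $f'$ unbounded. This covers Sigmoid, tanh, softplus, SiLU and GELU. Case (b) includes $e^x$, $1/x$ and $1/\sqrt x$, which occur in softmax and normalization layers.

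## 6 CONCLUSION

The PWFS dynamic has approximation order four. Its two phases contribute multiplicatively to the accuracy, and one universal schedule attains the rate of a full table of schedules. For standard activations, a fixed number of further searches does not raise the order.

**Limitations and Future Work.** The results are asymptotic, and the constants in the universal construction are very large. We report no experiments and claim no gain at the latencies $T\le32$ used in current conversions. Parameters are real numbers, so the effect of limited precision remains to be studied. We also leave open the sharp rate for $K\gg M$ and for a number of searches growing with $T$.

## A STORING MANY CURVES IN ONE FS NEURON

### A.1 COPYING

Let $I$ be a compact interval. An FS neuron $\varphi$ **stores** $\psi:I\to\mathbb R$ with **error** $e$ and **depth** $D$ if there are $p,q\in\mathbb R$ such that
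$$|\varphi(u+p)+q-\psi(u)|\le e\qquad(u\in I)$$
and $\varphi$ emits at most $D$ spikes on each input in the **window** $I+p$. A **translate** of a function $\chi$ is a function $u\mapsto\chi(u+\sigma)+c$, used only where $u+\sigma$ lies in the domain of $\chi$.

The schedule $\theta(t)=h(t)=2^{1-t}$, $d(t)=\alpha2^{1-t}$, $t\le K_0$, extracts binary digits on $[0,2]$. It stores $u\mapsto\alpha u$ on $[-1,1]$ with error $|\alpha|2^{1-K_0}$ and depth $K_0$. We call it the *dyadic core*.

**Lemma A.1** (Copying). *Let $\varphi$ store functions in finitely many windows. Suppose the domain of $\psi$ splits into $k$ intervals, on each of which $\psi$ is within $\eta$ of a translate of one of these functions, stored with error $e$ and depth $D$. Then $k$ additional steps suffice to store $\psi$ with error $e+\eta$ and depth $D+1$. Outputs and spike counts on the old windows do not change.*

*Proof.* Let $u_1<\dots<u_k$ be the left endpoints of the intervals. For each $i$ there are $p_i,q_i$ such that, on the $i$-th interval, $u+p_i$ lies in an old window of depth $D$ and
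$$|\varphi(u+p_i)+q_i-\psi(u)|\le e+\eta .$$
Choose $p$ so that $p+u_1$ lies strictly to the right of all old windows. Put $k$ new steps before the old ones, in the order $i=k,\dots,1$, with threshold $p+u_i$, reset $p-p_i$ and weight $q_i$.

Inputs in old windows are silent during the new steps. An input $p+u$ first fires at the largest $i$ with $u_i\le u$. Its potential becomes $u+p_i<p+u_1$, so it is silent during the remaining new steps. Its output is $q_i+\varphi(u+p_i)$. □

### A.2 ONE CURVE

**Lemma A.2.** *Let $n\ge1$ and $\lambda>0$, and let $P\in\mathcal C^2[-1,1]$ satisfy $P'(0)=0$ and $|P''|\le2n^2$. If $\alpha u$ is stored on $[-1,1]$ with error $e$ and depth $D$, then at most $100n$ copying steps store $\alpha u+\lambda P(u)$ with error $e+4\lambda$ and depth $D+\log_2n+4$.*

*Proof.* Round $n$ up to a power of two, $n=2^J$. It suffices to use $50n$ steps and additional depth $J+3$.

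**Step 1: Lines.** For $0\le j\le J+2$, let $\mathcal L_j$ consist of the functions
$$u\mapsto(\alpha+\lambda nk)u\quad\text{on }[0,4^{-j}/n],\qquad k\in2^j\mathbb Z,\quad|k|\le2n.$$
The only member of $\mathcal L_{J+2}$ has $k=0$ and is already stored. For $j\le J+1$ we have $|\mathcal L_j|=1+4n2^{-j}\le6n2^{-j}$.

Split the domain of a member of $\mathcal L_j$ into quarters and round $k$ towards zero to a multiple of $2^{j+1}$. On each quarter, the member is within
$$\lambda n2^j\cdot4^{-j-1}/n=\lambda2^{-j-2}$$
of a translate of a member of $\mathcal L_{j+1}$. Applying Lemma A.1 for $j=J+1,\dots,0$ stores $\mathcal L_0$ with error $e+\lambda$ and depth $D+J+2$. This takes at most $\sum_j24n2^{-j}\le48n$ steps.

**Step 2: The curve.** Split $[-1,1]$ into $2n$ intervals of length $1/n$. On the interval with left endpoint $u_0$, round $P'(u_0)/n$ towards zero to an integer $k$. Then $|k|\le2n$, and $|P'-nk|\le3n$ on the interval. There the curve is within $3\lambda$ of a translate of a member of $\mathcal L_0$. Apply Lemma A.1. □

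*Proof of Proposition 3.2(b).* Rescale $I$ to $[-1,1]$. If $K<200$, a constant neuron suffices. Otherwise take the dyadic core with $\alpha=f'(0)$ and $K_0=\lfloor K/2\rfloor$. If $f$ is non-affine, apply Lemma A.2 with $n=K/200$, $\lambda=\|f''\|_\infty/(2n^2)$ and $P=(f-\alpha u)/\lambda$. □

Here and below, unused steps are placed first, with thresholds above all windows.

### A.3 A FAMILY OF CUBICS AT THE COST OF ONE

**Lemma A.3.** *Let $n\ge1$, $\lambda>0$ and $|\beta|\le n^2$. If the identity is stored on $[-1,1]$ with error $e$ and depth $D$, then $Cn$ copying steps store all the functions*
$$\psi_\gamma(u)=u+\lambda(\beta u^2+\gamma u^3),\qquad u\in[-1,1],\quad|\gamma|\le n,$$
*in finitely many windows, with error $e+C\lambda$ and depth $D+C\log(2n)$.*

*Proof.* Again assume $n=2^J$. Rounding $\gamma$ to an integer changes $\psi_\gamma$ by at most $\lambda$, so it suffices to treat integers. Lemma A.2 stores $\psi_0$.

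Write a nonzero integer $\gamma$ as $mw$, with $m$ odd and $w=2^j$, and call $j$ its *level*. Its *parent* $\gamma'=\gamma-\operatorname{sgn}(m)w$ is zero or has a higher level. Put
$$P(u)=\beta u^2+\gamma u^3,\qquad Q(u)=\beta u^2+\gamma'u^3,\qquad\rho=\max\{w^{-1/3},|m|^{-1/2}\}\le1.$$
On $[-1,1]$ we have $|P'-Q'|\le3w$ and $|P''-Q''|\le6w$.

**Step 1: Assembling a cubic from its parent.** We claim that, for every $\eta\in(0,1]$, the interval $[-1,1]$ splits into at most $15w\rho/\eta$ pieces, on each of which $P$ is within $5\eta$ of a translate of $Q|_{[-1,1]}$.

Write $P''(u)=6\gamma(u-u_*)$. Call a point *bad* if its distance from $\{-1,1,u_*\}$ is less than $2\rho$, and *good* otherwise. The bad points of $[-1,1]$ form at most three intervals, of total length at most $8\rho$. Cut them into pieces of length at most $\eta/w$. On each piece, $P-Q$ is within $3\eta$ of a constant.

The good points form at most two intervals. Cut them into pieces of length at most $(\eta\rho/w)^{1/2}$. Fix a point $u_0$ in one such piece and put
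$$\sigma_0=\frac1{2|m|\rho}\le\frac\rho2 .$$
On $[u_0-\rho,u_0+\rho]$ we have $|P''|\ge6|\gamma|\rho$. Hence the two numbers $P'(u_0\pm\sigma_0)-P'(u_0)$ have opposite signs and modulus at least $6|\gamma|\rho\sigma_0=3w$. Since $|P'-Q'|\le3w$, the intermediate value theorem gives $\sigma$ with
$$|\sigma|\le\sigma_0,\qquad Q'(u_0+\sigma)=P'(u_0).$$
For $u$ in the piece, $u+\sigma\in[-1,1]$ and
$$|P''(u)-Q''(u+\sigma)|\le6|\gamma|\sigma_0+6w\le9w/\rho.$$
By Taylor's theorem, $P(u)-Q(u+\sigma)$ is within $9\eta/2$ of a constant on the piece.

Since $w\rho^3\ge1$, the total number of pieces is at most
$$5+\frac{8w\rho}\eta+2\Big(\frac w{\eta\rho}\Big)^{1/2}\le\frac{15w\rho}\eta .$$
This proves the claim. A shift changes the linear term $u$ only by a constant, so on each piece $\psi_\gamma$ is within $5\lambda\eta$ of a translate of $\psi_{\gamma'}$.

**Step 2: Summing over levels.** Apply Lemma A.1 to the levels $j=J,\dots,0$ in turn, using
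$$\eta_j=\max\{2^{-j/6},\,2^{-(J-j)/4}\},\qquad\sum_{j=0}^J\eta_j\le C.$$
At level $j$,
$$\sum_{1\le|m|\le n/w}w\rho\le2nw^{-1/3}+4n(w/n)^{1/2}\le6n\eta_j^2.$$
That level therefore costs at most $90n\eta_j$ steps, and all levels together cost at most $Cn$. A chain of parents visits each level at most once. It adds at most $5\lambda\sum_j\eta_j$ to the error of $\psi_0$ and at most $J+1$ to its depth. □

## B PROOF OF THEOREM 4.2

Constant targets are trivial. By scaling $A_m$ and $B_m$, we may assume $|f|_4\le1$.

### B.1 THE UNIVERSAL SCHEDULE

Let $N\ge n\ge1$ be real numbers and $K_0\ge1$ an integer, all fixed in Appendix B.4. Put $\varepsilon=(Nn)^{-2}$. For integers $i,j\ge0$, define
$$\lambda_i=2^iN\varepsilon,\qquad\beta_j=2^{-j}n^2,\qquad n_{ij}=\frac n{(1+i+j)^3}.$$
Call $(i,j)$ *admissible* if $n_{ij}\ge1$ and $\beta_j\le n_{ij}^2$. There are finitely many such pairs.

Start with the dyadic core for $\alpha=1$. For each admissible pair and each sign, apply Lemma A.3 with parameters $(n_{ij},\lambda_i,\pm\beta_j)$, always starting from the core's copy of the identity. Since $\sum_{i,j}n_{ij}\le2n$, the resulting neuron $\varphi$ has at most $K_0+C_0n$ steps, with $C_0$ absolute. For every admissible pair it stores
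$$u+\lambda_i(\pm\beta_ju^2+\gamma u^3),\qquad|\gamma|\le n_{ij},\tag{4}$$
with error $2^{1-K_0}+C\lambda_i$ and depth $K_0+C\log(2n)$. It does not depend on $f$.

### B.2 LOCAL APPROXIMATION

Fix an absolute constant $C_1\ge16$ such that $216\log_2^3(2z)\le z/2$ for all $z\ge C_1$. Define the following functions on $[0,1]$, with $1/0=\infty$ and $0\cdot\infty=0$:
$$\mu=\max\{|f''|^{1/2},|f'''|\}\le1,\qquad\Lambda=1+\log_2\frac1{|f'f''|},\qquad\kappa=C_1(1+\mu\Lambda^3).$$

**Lemma B.1.** *Suppose $\kappa(x)<\infty$ and put $\ell=1/(N\kappa(x))$. There are $r,A,B$ and $E>0$ such that, for all $y\in[0,1]$ with $|y-x|\le\ell$,*
$$\Big|f(y)-B-A\varphi\Big(\frac{y-r}E\Big)\Big|\le C\Big(\varepsilon+\frac{2^{-K_0}}N\Big),$$
*and $(y-r)/E$ lies in a window of depth at most $K_0+C\log(2n)$.*

*Proof.* The derivatives of $f$ and the functions $\mu,\Lambda,\kappa$ are evaluated at $x$. For $|y-x|\le\ell$, the cubic Taylor polynomial approximates $f$ within $\ell^4\le N^{-4}\le\varepsilon$.

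**Case $\mu n\le\kappa$.** Here $|f''|\ell^2\le\varepsilon$ and $|f'''|\ell^3\le1/(nN^3)\le\varepsilon$. Set $E=\ell$, $A=f'E$ and $\psi(u)=u$.

**Case $\mu n>\kappa$.** Here $\mu>0$, so $\Lambda<\infty$ and $f'f''\ne0$. Choose $E\in[\ell,2\ell)$ and $k\in\mathbb Z$ with
$$\frac{N|f''|E}{2|f'|}=2^k.$$
Set $A=f'E$. Choose $i\in\mathbb Z$ with $1\le2^iN|A|<2$, and put $j=i-k$. Then $\varepsilon\le|A|\lambda_i<2\varepsilon$ and $|A|\lambda_i\beta_j=|f''|E^2/2$. The Taylor polynomial at $y=x+Eu$ is therefore $f(x)+A\psi(u)$, where
$$\psi(u)=u+\lambda_i(\pm\beta_ju^2+\gamma u^3),\qquad\gamma=\frac{f'''E^3}{6A\lambda_i}.$$

We check that $\psi$ is among the stored functions (4). Put $\nu=2\mu n/\kappa>1$. Then
$$\beta_j\le\frac{2\mu^2\ell^2}\varepsilon\le\nu^2,\qquad|\gamma|\le\frac{8\mu\ell^3}{6\varepsilon}=\frac{4\mu n^2}{3N\kappa^3}\le\nu.$$
It remains to show $i,j\ge0$ and $\nu\le n_{ij}$. From $1/\kappa\le NE<2/\kappa$ we obtain
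$$\frac\kappa{2|f'|}<2^i<\frac{2\kappa}{|f'|},\qquad\frac{\kappa^2}{2|f''|}<2^j<\frac{4\kappa^2}{|f''|}.$$
Hence $i,j\ge0$ and $1+i+j\le\Lambda+3\log_2(2\kappa)$. By the choice of $C_1$,
$$2\mu(1+i+j)^3\le8\mu\Lambda^3+216\log_2^3(2\kappa)\le\kappa,$$
which is the inequality $\nu\le n_{ij}$.

In both cases, $|f(x+Eu)-f(x)-A\psi(u)|\le2\varepsilon$ on the required range, $|A|\le1/N$, and $\psi$ is stored with some offsets $p,q$. Take $r=x-Ep$ and $B=f(x)+Aq$. The storage error, multiplied by $|A|$, is at most $2^{1-K_0}/N+C\varepsilon$. □

### B.3 THE DEGENERATE POINTS NEED FEW KNOTS

**Lemma B.2.** *There is an absolute constant $C_2$ with $\int_0^1\kappa\le C_2$.*

*Proof.* Let $G\in\mathcal C^2[0,1]$ satisfy $|G''|\le1$. For $\delta>0$ and $0<\tau\le1$,
$$\big|\{|G|\le\delta,\ |G'|\ge\tau\}\big|\le12\delta/\tau^2.\tag{5}$$
To see this, split $[0,1]$ into at most $3/\tau$ intervals of length at most $\tau/2$. On any of them that meets the set, $|G'|\ge\tau/2$. The set therefore has measure at most $4\delta/\tau$ there.

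Now let $0<\sigma\le1$ and consider the points with $|f'f''|\le\sigma$ and $\mu>\sigma^{1/16}$.

- If $|f''|\ge\sigma^{1/4}$, then $|f'|\le\sigma^{3/4}$. By (5) with $G=f'$, these points have measure at most $12\sigma^{1/4}$.
- If $|f''|<\sigma^{1/4}$, then $|f'''|>\sigma^{1/16}$. By (5) with $G=f''$, these points have measure at most $12\sigma^{1/8}$.

Since $\mu\le1$, it follows that
$$\int_{\{|f'f''|\le\sigma\}}\mu\le25\sigma^{1/16}.$$
Letting $\sigma\to0$ shows that $\mu=0$ almost everywhere on $\{\Lambda=\infty\}$. Splitting the remaining points according to $2^{-k-1}<|f'f''|\le2^{-k}$ gives
$$\int_0^1\mu\Lambda^3\le25\sum_{k\ge0}(k+2)^32^{-k/16}<\infty.\qquad\square$$

### B.4 CHOICE OF PARAMETERS

Let $C_3=\max\{2C_0,C_2\}$, which is at least $16$. If $K<C_3$, take any fixed schedule, uniform knots, $A_m=0$ and $B_m=f(x_m)$. The error is at most $1/M$, which satisfies (2) because $K$ is bounded.

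Otherwise set
$$N=M/C_2,\qquad n=K/C_3,\qquad K_0=\min\{\lfloor K/2\rfloor,\lceil3\log_2M\rceil\}.$$
Then $N\ge n\ge1$, and the neuron of Appendix B.1 has at most $K$ steps. Pad it to obtain $\varphi_{M,K}$.

Choose the knots so that every subinterval $I$ satisfies
$$\int_I\kappa=\frac1M\int_0^1\kappa\le\frac1N.$$
Each $I$ contains a point $x$ with $\kappa(x)\le1/(N|I|)$. Lemma B.1 at this point covers all of $I$ and supplies $r_m,E_m,A_m,B_m$. The resulting error is at most
$$C\big((MK)^{-2}+M^{-1}2^{-K/2}+M^{-4}\big),$$
and $M^{-4}\le(MK)^{-2}$. The spike count is at most $1+K_0+C\log(2n)\le C\log(2M)$. □

## C LOWER BOUNDS AND REPEATED SEARCHES

Write $\Delta_\delta g(x)=g(x+\delta)-g(x)$, and let $\Delta_\delta^k$ denote the $k$-th iterate. In this appendix, $\varepsilon$ is the uniform error under consideration.

### C.1 PROOF OF PROPOSITION 3.2(a)

Take $2K+1$ disjoint open subintervals of $I$, each of length $3\delta=|I|/(2K+1)$. We first find $x$ and $x'\ge x+\delta$, with $[x,x'+\delta]\subset\operatorname{int}I$, such that
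$$\Delta_\delta\varphi(x)=\Delta_\delta\varphi(x').\tag{6}$$
If the spike train is constant on one subinterval, choose $[x,x+2\delta]$ inside it and put $x'=x+\delta$.

Otherwise, on each subinterval let $t$ be the first step at which $s(t)$ is not constant. The map $x\mapsto v(t)$ is a translation there, and its image contains $\theta(t)$. The image thus contains $[\theta(t)-\delta,\theta(t)]$ or $[\theta(t),\theta(t)+\delta]$. There are $2K$ choices of step and side, so two subintervals make the same choice. Let $[x,x+\delta]$ and $[x',x'+\delta]$ be the two preimages. The output accumulated before step $t$ is constant on each, and the remaining output depends only on $v(t)$. This proves (6).

Since $f''$ has constant sign,
$$4\varepsilon\ge|\Delta_\delta f(x')-\Delta_\delta f(x)|=\Big|\int_x^{x'}\!\!\int_0^\delta f''(y+z)\,dz\,dy\Big|\ge c_f\delta^2.$$
Finally, $\delta\ge|I|/(9K)$. □

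### C.2 PROOF OF PROPOSITION 4.4

**(a)** Let $|f''|\ge c_f>0$ on an interval $U$. Up to its bias, the dyadic neuron equals $2^{-K}\lfloor2^Ku\rfloor$ on $[0,1)$ and is constant on either side. So $U$ contains an open interval of length $\ell=|U|/(3M)$ on which $g$ is either constant or a staircase with equal step heights and a common step width $w$.

If $w\le\ell/4$, let $\delta\in[\ell/8,\ell/4]$ be a multiple of $w$. In the remaining cases, $g$ is constant on a subinterval longer than $\ell/4$, and we take $\delta=\ell/8$. Either way, $\Delta_\delta^2g(x)=0$ for some $[x,x+2\delta]\subset U$. Hence $4\varepsilon\ge c_f(\ell/8)^2$.

**(b)** Choose intervals $U_\pm$ of equal length $\ell$ on which $\pm f'f''>0$ and $|f'|,|f''|\ge c_f>0$. If a subinterval of the neuron meets one of them in length at least $\ell/3$, Proposition 3.2(a) gives $\varepsilon\ge cK^{-2}$.

Otherwise, each of $U_\pm$ contains a whole subinterval of length at least $\ell/(3M)$. On the $m$-th subinterval, with $\delta=E_m/3$, formula (1) gives
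$$\Delta_\delta g(x_m)\,\Delta_\delta^2g(x_m)=A_m^2\,\Delta_{1/3}\varphi(0)\,\Delta_{1/3}^2\varphi(0).$$
This cannot be positive for one $m$ and negative for another. But if $4\varepsilon<c_f(\ell/(9M))^2$, the two differences of $g$ have the signs of $f'$ and $f''$ on both chosen subintervals. This is a contradiction. □

### C.3 PROOF OF THEOREM 5.2

**(a)** The upper bound follows from Theorem 4.2, with the remaining searches acting as the identity. For the lower bound, choose a compact interval $U$ on which $|f'|,|f''|,|R_f'|\ge c_f>0$.

**Step 1: A discrete invariant.** Suppose $[x,x+3\delta]\subset U$ and $\varepsilon\le\delta^4$. Then
$$\Delta_\delta^kg(x)=\delta^k\big(f^{(k)}(x)+\mathcal O(\delta)\big),\qquad k=1,2,3.$$
Hence there are $\delta_f,C_f>0$ such that, if also $\delta\le\delta_f$, then $\Delta_\delta^2g(x)\ne0$ and
$$\Big|\frac{\Delta_\delta g(x)\,\Delta_\delta^3g(x)}{(\Delta_\delta^2g(x))^2}-R_f(x)\Big|\le C_f\delta.\tag{7}$$

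Fix $\omega\in(0,1/2]$ with $\omega|U|\le\delta_f$ and $4C_f\omega<c_f$. Take $T$ open *test intervals* in $U$, of length $\ell=\omega|U|/T$ and at mutual distance at least $|U|/(2T)$.

**Step 2: Following a test interval.** Starting from a test interval $I_0$, choose nested open intervals $I_0\supset I_1\supset\cdots$ for as long as possible, such that $|I_l|=8^{-l}\ell$ and the first $l$ searches have constant outcomes on $I_l$. If we reach $I_L$, then $g$ is an FS neuron there. Proposition 3.2(a) gives
$$\varepsilon\ge\frac{c_f(8^{-L}\ell)^2}{324T^2},$$
and we are done.

So suppose that, for every test interval, there is an $l\le L$ for which $I_{l-1}$ has been chosen but $I_l$ cannot be. The first $l-1$ searches map $I_{l-1}$ affinely onto an open interval $W$. Every open subinterval of $W$ of length $|W|/8$ must contain a knot of search $l$. Now $W$ contains a dyadic interval $V=[k2^z,(k+1)2^z]$, with $k,z\in\mathbb Z$ and $|W|/4\le|V|<|W|/2$. Both open halves of $V$ contain a knot. Label the test interval by $(l,V)$.

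**Step 3: Counting labels.** Take the last knot of search $l$ below the midpoint of $V$, and the next knot. These two consecutive knots determine $V$: it is the closure of the smallest half-open dyadic interval containing both. There are thus at most $\sum_l(M_l-1)<T$ labels, and two test intervals share one.

Let $[x,x+3\delta]$ and $[x',x'+3\delta']$ be the preimages of $V$ in these two test intervals. Then $8^{-L}\ell/2\le\delta,\delta'\le\ell$. Suppose $\varepsilon\le(8^{-L}\ell/2)^4$, so that Step 1 applies to both.

On both preimages, $g$ arises from $\varphi_{l-1}|_V$ by an increasing affine change of input and an affine change of output. The two quotients in (7) are therefore equal. Consequently,
$$\frac{c_f|U|}{2T}\le|R_f(x)-R_f(x')|\le2C_f\ell=\frac{2C_f\omega|U|}T,$$
contradicting the choice of $\omega$. Hence $\varepsilon>(8^{-L}\ell/2)^4$, which is of order $T^{-4}$.

**(b)** The searches divide $[a,b]$ into at most $\prod_l(M_l+1)\le T^L$ intervals, and $g$ is an FS neuron on each. Corollary 3.3 gives the lower bound.

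For the upper bound, $f$ has one of the forms (3). There is a one-parameter group $S_\tau$ of translations, or of dilations about $x_0$, such that
$$S_1a=b,\qquad f\circ S_\tau=A_\tau f+B_\tau,$$
with $A_\tau$ bounded for $\tau\in[0,1]$. Let $M=\lfloor T/(L+1)\rfloor$, $K=T-LM\ge M$ and $I_l=[a,S_{M^{-l}}a]$.

Give search $l$ the knots $S_\tau a$ with $\tau=mM^{-l}$, $0\le m<M$. On the interval starting at $S_\tau a$, use the input map $S_{-\tau}$ and the output constants $A_\tau,B_\tau$. This sends $I_{l-1}$ into $I_l$. Thus for every $x\in[a,b]$ there is $\tau\in[0,1]$ with $S_{-\tau}x\in I_L$ and
$$f(x)-g(x)=A_\tau\,(f-\varphi_L)(S_{-\tau}x).$$
Since $|I_L|=\mathcal O(M^{-L})$, Proposition 3.2(b) supplies $\varphi_L$ with error
$$\mathcal O\big(M^{-2L}K^{-2}+2^{-K/2}\big)=\mathcal O(T^{-2L-2}).\qquad\square$$
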